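# Slightly Perturbed Smooth Wavelets and Differentiation with Respect to Singular Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a filter whose scaling function is compactly supported, orthonormal, and of Hölder exponent larger than $k$. We show that every sufficiently close filter satisfying the first sum rule still generates a function with $k$ successive continuous derivatives, provided these are taken with respect to $k$ measures determined by the filter. The $j$-th measure is Lebesgue measure if $j+1$ vanishing moments are retained; otherwise it is singular with respect to Lebesgue measure and to all the preceding measures. We obtain open sets of orthonormal filters whose wavelets are continuous, of bounded variation, and have derivative zero almost everywhere. For the Daubechies filters, bounded variation of the $(j-1)$-st derivative is not stable when $j$ lies strictly between the Hölder exponent and the number of vanishing moments.

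## 1. Introduction

A compactly supported wavelet is specified by finitely many numbers. Fix an integer $L\ge1$. By a *filter* we shall mean a real sequence $a=(a_n)$, vanishing unless $0\le n\le L$, which satisfies the first sum rule

$$\sum_n a_{2n}=\sum_n a_{2n+1}=1. \tag{1.1}$$

(In the notation of Daubechies [1], $a_n=\sqrt2\,h(n)$.) The filter is *orthonormal* if

$$\sum_n a_na_{n+2l}=2\delta_{l0}. \tag{1.2}$$

Every filter defines a compactly supported distribution $\phi=\phi_a$ of integral 1, and a companion $\psi$, by

$$\phi(x)=\sum_n a_n\phi(2x-n),\qquad \psi(x)=\sum_n(-1)^na_{1-n}\phi(2x-n). \tag{1.3}$$

Put $M_i(a)=\sum_n(-1)^nn^ia_n$, and let $\operatorname{ord}(a)$ be the least $i$ with $M_i(a)\neq0$. This is the multiplicity of the zero of $a(z)=\sum a_nz^n$ at $z=-1$, and the number of vanishing moments of $\psi$.

The smooth wavelets of [1] are obtained by making $\operatorname{ord}(a)$ large. This is unavoidable: if $\phi\in C^k$ has orthonormal translates, then $\operatorname{ord}(a)>k$ (see [2], Section 5.5). Smooth wavelets are therefore exceptional. In the one-parameter family of Example 3.2 of [1], only two filters have $M_1=0$. The filters in Table 1 of [1] are given to twelve decimals, and every implementation perturbs them. One can round in such a way that (1.1) and (1.2) remain exact, by using the lattice structure of [3]. In general, however, $M_1$ will then differ from zero, and the wavelet is not even $C^1$, however smooth it was before.

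One may wonder what has become of the lost derivatives. It turns out that they are all still there, but that they are no longer derivatives with respect to $x$.

Let $\mu$ be a locally finite positive measure without atoms which charges every interval. We write $g=df/d\mu$ if $g$ is *continuous* and $f(y)-f(x)=\int_x^y g\,d\mu$ for all $x<y$. Let $b$ be an orthonormal filter such that $\phi_b$ is continuous and has orthonormal integer translates, and put

$$\alpha=\sup\{s;\ \phi_b\in C^s\}.$$

For an integer $k$ with $1\le k<\alpha$, and for all filters $a$ sufficiently close to $b$, we shall prove the following.

(i) There are canonical periodic measures $\mu_1,\dots,\mu_k$ such that
$$\frac{d}{d\mu_k}\cdots\frac{d}{d\mu_1}\,\phi$$
exists and is Hölder continuous (Theorem 2.5).

(ii) If $a$ is orthonormal, then the wavelets at scales $\le1$ are orthogonal to a fixed $(k+1)$-dimensional space of generalized polynomials. The size of the wavelet coefficients characterizes the functions that have $k$ such derivatives, the last one Hölder continuous (Theorem 2.6).

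(iii) If $j<\operatorname{ord}(a)$, then $\mu_j$ is Lebesgue measure. In *every* other case, $\mu_j$ is singular with respect to Lebesgue measure and to each of $\mu_1,\dots,\mu_{j-1}$ (Theorem 3.5).

By (iii), a small error with $M_1\ne0$ always turns such a wavelet into a "devil's staircase": a continuous function of bounded variation whose derivative vanishes almost everywhere. One change of variable restores the first derivative. If $k\ge 2$, no change of variable restores the second derivative of all the translates of $\phi$.

The Daubechies filter of length $2N$ has $N$ vanishing moments, but only about $.2075\,N$ derivatives for large $N$. We show that the second number is the one that matters. If $\alpha<j<N$, there are arbitrarily small orthonormal perturbations, retaining $j$ vanishing moments, for which $\phi^{(j)}$ is not even a measure (Theorem 4.4). We do not decide the borderline case $j=\alpha$, and we do not compute the size of the neighborhoods.

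Earlier work on perturbed filters has a different aim. Daubechies and Huang [4] estimate the change in $\phi$ caused by truncating the filter. Charina, Conti, Guglielmi and Protasov [5] obtain classical smoothness for level-dependent filters whose errors in the sum rules decay with the level. Here the error stays the same at all levels.

The closest precedents for our results concern corner cutting, where the coefficients are positive. The curves of de Rham [6] can have a continuous tangent although their natural parametrization is singular; see [7] for a nonuniform version. Micchelli and Pinkus [8] obtain Chebyshev systems from total positivity. No such positivity is available for orthonormal filters. Protasov [9] studies the variation and local regularity of refinable functions by means of matrix products, and Bárány, Kiss and Kolossváry [10] study affine curves whose matrices have one dominant direction. Gaps between the singular values of matrix products are known to be stable [11]. Our results may also be compared with those of Labourie [12] on deformations of Fuchsian representations, although we shall not use that theory.

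The algebraic device of Section 2, dividing differences by weights produced by the scheme itself, comes from the commutation formula of Daubechies, Guskov and Sweldens [13], which extends that of Lemarié-Rieusset [14]. What has to be shown here is that the weights stay positive and slowly varying through $k$ successive steps.

Section 2 contains the proofs of (i) and (ii). In Section 3 we prove (iii), by relating the measures to eigenvalues of finite matrices and computing the first variation of these eigenvalues. Section 4 contains the converse and the application to the filters of [1].

## 2. Derivatives with Respect to Measures

Throughout Sections 2 and 3 we fix $b$ as above, an integer $k\geq1$, and $0<\gamma<1$ with $k+\gamma<\alpha$. Thus $\operatorname{ord}(b)>k$ and $L>k$. We write $\varepsilon=\max|a_n-b_n|$. Unless stated otherwise, the constants $C$ and those implied by $O$ and $\asymp$ depend only on $b,L,k,\gamma$. Norms of sequences and of infinite matrices refer to $l^\infty(\mathbb Z)$.

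**2.A. Subdivision schemes.** The graphical algorithm of [1] iterates the operator with symbol $a(z)$,

$$(S_ac)(n)=\sum_l a_{n-2l}\,c(l).$$

We shall need operators that vary with position and level. A *scheme* is a sequence $R=(R_p)_{p\ge0}$ of real matrices with $R_p(n,l)=0$ unless $0\le n-2l\le L$. We put $R_{p,r}=R_{r-1}\cdots R_p$. Schemes are local: $(R_{p,p+i}c)(n)$ depends only on the $c(l)$ with $2^{-i}n-L<l\le2^{-i}n$.

A scheme is *normalized* if $R_p\mathbf 1=\mathbf 1$ for all $p$. Let $\nabla c(l)=c(l)-c(l-1)$. For a normalized scheme, summation by parts gives

$$\nabla R_p=R_p'\nabla,\qquad R_p'(n,l)=\sum_{m\ge l}\big[R_p(n,m)-R_p(n-1,m)\big].$$

Here $R'$ is again a scheme, and $R_p'$ is a Lipschitz function of $R_p$.

For $0\le j\le\operatorname{ord}(b)$, let $B_j$ be the operator with symbol $b(z)\,(2/(1+z))^j$.

LEMMA 2.1. *If $0\le s\le j\le\operatorname{ord}(b)$ and $\phi_b\in C^s$, then $\|B_j^p\|\le C_s2^{p(j-s)}$.*

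Proof: Let $f=\sum c(l)\phi_b(\cdot-l)$. By orthonormality,

$$(S_b^pc)(n)=\int f(2^{-p}(x+n))\,\phi_b(x)\,dx,$$

so that $\|\nabla^jS_b^pc\|\le C_s2^{-ps}\|c\|$. On the other hand, $\nabla^jS_b^p=2^{-pj}B_j^p\nabla^j$. Given a bounded sequence $d$ and $L$ consecutive indices, one can find $c$ with $\|c\|\le C\|d\|$ and $\nabla^jc=d$ at these indices. The lemma follows by locality. ∎

For $0\le j\le k$, the operator $B_j$ is normalized and $B_j'=\frac12B_{j+1}$. Lemma 2.1 gives $\|(B_j')^p\|=o(2^{-p\gamma})$. We can therefore fix an integer $q$ and a number $\varepsilon_1>0$ such that

$$\|R'_{p,p+q}\|\le2^{-q\gamma}\le\tfrac18\qquad(p\ge0) \tag{2.1}$$

whenever $R$ is normalized and $\sup_p\|R_p-B_j\|\le\varepsilon_1$ for some $j\le k$. We call such schemes *good*. The following convergence lemma is of a standard type.

LEMMA 2.2. *Let $R$ be good. For every sequence $c$ and every $p$, the histograms $x\mapsto(R_{p,r}c)(\lfloor2^rx\rfloor)$ converge locally uniformly, as $r\to\infty$, to a continuous function $f=R_{p,\infty}c$. With $n=\lfloor2^px\rfloor$,*

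$$|f(x)-c(n)|\le C\max_{n-L<l\le n}|\nabla c(l)|. \tag{2.2}$$

*If $c$ is bounded, then*

$$\|R_{p,r}c\|\le C\|c\|,\qquad |f(x)-f(y)|\le C\,(2^p|x-y|)^\gamma\,\|c\|. \tag{2.3}$$

Proof: Suppose first that $c$ is bounded, and put $c_r=R_{p,r}c$. By (2.1), $\|\nabla c_r\|\le C2^{-\gamma(r-p)}\|\nabla c\|$. Since $R_r$ is normalized, $|c_{r+1}(n)-c_r(\lfloor n/2\rfloor)|\le C\|\nabla c_r\|$. Hence the histograms converge, and

$$|f(x)-c_r(\lfloor2^rx\rfloor)|\le C2^{-\gamma(r-p)}\|\nabla c\|.$$

This gives the uniform bounds. For $|x-y|\le2^{-p}$ it also gives the Hölder estimate, if one chooses $2^{-r-1}<|x-y|\le2^{-r}$.

By locality, the histograms at $x$ depend only on the $c(l)$ with $n-L<l\le n$. Making $c$ constant on either side of a finite set of indices, we obtain (2.2) and the case of unbounded $c$. ∎

The next lemma takes the place of positivity of the coefficients. Put $\theta=(3/4)^{1/q}$.

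LEMMA 2.3. *Let $R$ be good, let $\tilde R$ be any scheme, and let $u_0$ be a positive sequence. Suppose that, with $\kappa=1$ or $\kappa=\theta$,*

$$\|\tilde R_p-R_p\|\le\eta\kappa^p,\qquad |u_0(l)/u_0(l-1)-1|\le\eta .$$

*If $\eta$ is smaller than a fixed constant, then all the $u_p=\tilde R_{0,p}u_0$ are positive, and*

$$\frac{u_p(l)}{u_p(l-1)}=1+O(\eta\kappa^p),\qquad \frac{u_{p+1}(n)}{u_p(l)}=1+O(\eta\kappa^p)\quad(0\le n-2l\le L).$$

Proof: 1. Suppose that $u_p>0$ and that $\delta_p=\sup_l|u_p(l)/u_p(l-1)-1|$ is small. Fix $n$ and $1\le i\le q$. The entries $u_{p+i}(n-1)$ and $u_{p+i}(n)$ are computed from at most $L+1$ consecutive entries of $u_p$.

Let $u_p(l)$ be any one of these. Let $v$ agree with $u_p/u_p(l)$ at these indices and be continued by constants on either side. Then $\|v-\mathbf 1\|\le C\delta_p$ and $\|\nabla v\|\le2\delta_p$. At the indices $n-1$ and $n$,

$$u_{p+i}/u_p(l)=R_{p,p+i}v+O(\eta\kappa^p)=1+O(\delta_p+\eta\kappa^p). \tag{2.4}$$

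In particular these quotients exceed $\frac12$. Taking their difference, we find, with some $C_1\ge1$,

$$\delta_{p+i}\le4\|R'_{p,p+i}\|\,\delta_p+C_1\eta\kappa^p. \tag{2.5}$$

2. By (2.1), $\delta_{p+q}\le\frac12\delta_p+C_1\eta\kappa^p$. Since $\kappa^q\ge\frac34$, induction gives $\delta_p\le4C_1\eta\kappa^p$ for all multiples $p$ of $q$. For small $\eta$, this also justifies the assumption in point 1. The other values of $p$ are covered by (2.5). The last assertion is (2.4) with $i=1$. ∎

**2.B. The derived schemes.** We now differentiate $S_a$ repeatedly. Instead of dividing the differences at level $p$ by $2^{-p}$, we divide them by the weights that make the next scheme normalized.

PROPOSITION 2.4. *If $\varepsilon$ is small enough, there are good schemes $S^0,\dots,S^k$, with $S_p^0=S_a$, and positive $2^p$-periodic sequences $w_p^j$, $1\le j\le k$, with $w_0^j=\mathbf 1$, that have the following properties. Put*

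$$\partial_p^jc=\frac{\nabla c}{w_p^j},\qquad \rho_p^j(n)=\frac{w^j_{p+1}(n)}{w^j_p(\lfloor n/2\rfloor)}.$$

*Then $S_p^j(n+2^{p+1},l+2^p)=S_p^j(n,l)$, and*

$$\partial^j_{p+1}S_p^{j-1}=S_p^j\,\partial_p^j, \tag{2.6}$$

$$\|S_p^j-B_j\|=O(\varepsilon),\qquad \frac{w_p^j(l)}{w_p^j(l-1)}=1+O(\varepsilon),\qquad \rho_p^j(n)=\tfrac12+O(\varepsilon), \tag{2.7}$$

$$\|S_{p+1}^j-S_p^j\|=O(\varepsilon\theta^p),\qquad \rho^j_{p+1}(n)/\rho_p^j(n)=1+O(\varepsilon\theta^p). \tag{2.8}$$

Proof: 1. The assertions about $S^0$ are clear. Suppose that $S^{j-1}$ has been constructed. Let $A=(S^{j-1})'$, and define

$$w_p=A_{0,p}\mathbf 1,\qquad S_p^j(n,l)=A_p(n,l)\,\frac{w_p(l)}{w_{p+1}(n)} .$$

We have $\|2A_p-B_j\|=O(\varepsilon)$. Apply Lemma 2.3 with $\kappa=1$, $R_p=B_j$, $\tilde R_p=2A_p$ and $u_p=2^pw_p$. It shows that $w_p>0$ and that (2.7) holds. By construction $S^j$ is normalized, has the stated periodicity and satisfies (2.6). It is good if $\varepsilon$ is small.

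2. Now put $u_p(l)=w_{p+1}(l)/w_p(l)$. Then $u_{p+1}=\tilde R_pu_p$, where

$$\tilde R_p(n,l)=A_{p+1}(n,l)\,\frac{w_p(l)}{w_{p+1}(n)}.$$

By (2.8) for $j-1$, we have $\|\tilde R_p-S_p^j\|=O(\varepsilon\theta^p)$. Lemma 2.3 thus applies again, with $\kappa=\theta$ and $R=S^j$. This proves (2.8) for $j$, because

$$S^j_{p+1}(n,l)=\tilde R_p(n,l)\,\frac{u_p(l)}{u_{p+1}(n)},\qquad \frac{\rho_{p+1}(n)}{\rho_p(n)}=\frac{u_{p+1}(n)}{u_p(\lfloor n/2\rfloor)}.\qquad∎$$

We write $I_{pn}=[2^{-p}n,2^{-p}(n+1)]$ and $\psi_{pn}(x)=2^{p/2}\psi(2^px-n)$. Large $p$ thus corresponds to fine scales.

THEOREM 2.5. *Let $a$ be any filter sufficiently close to $b$. There are compactly supported functions $\phi_0=\phi,\phi_1,\dots,\phi_k$ in $C^\gamma$, and $1$-periodic measures $\mu_1,\dots,\mu_k$, without atoms and of mass $1$ per period, such that*

$$\mu_j(I_{pn})\asymp w_p^j(n)\qquad(p\ge0,\ n\in\mathbb Z), \tag{2.9}$$

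$$\sum_l\phi_j(x-l)=1,\qquad \frac{d\phi_{j-1}}{d\mu_j}(x)=\phi_j(x)-\phi_j(x-1). \tag{2.10}$$

*The $\phi_j$ and $\mu_j$ are uniquely determined by (2.10). If $j<\operatorname{ord}(a)$, then $\mu_j$ is Lebesgue measure. If $a$ is orthonormal, then the $\psi_{pn}$, $p,n\in\mathbb Z$, form an orthonormal basis of $L^2(\mathbb R)$.*

Proof: 1. Let $\delta$ be the unit sequence at $0$, and put $\phi_j=S^j_{0,\infty}\delta$. This function is in $C^\gamma$ and is supported in $[0,L]$. By periodicity and locality,

$$S^j_{0,\infty}c=\sum_l c(l)\phi_j(\cdot-l).$$

Taking $c=\mathbf 1$ gives the first part of (2.10). Since $S^0$ does not depend on the level, $\phi_0$ satisfies (1.3). It has integral 1, so $\phi_0=\phi$.

2. Let $x_0(l)=l$ and $x_r=S^{j-1}_{0,r}x_0$. Then $\nabla x_r=w_r^j>0$. The limit

$$F_j(x)=\sum_l l\,\phi_{j-1}(x-l) \tag{2.11}$$

is therefore continuous and nondecreasing, and $F_j(x+1)=F_j(x)+1$. Put $\mu_j=dF_j$. Differentiating the histograms of the $x_r$, we see that $\mu_j$ is the vague limit of the positive measures $\sum_nw_r^j(n)\,\delta_{2^{-r}n}$.

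3. By (2.2) and (2.7), $|F_j(2^{-r}m)-x_r(m)|\le C_0w_r^j(m)$. Fix $s$ with $2^s\ge6C_0+2$. If $\varepsilon$ is small, then $w_r^j(m+i)/w_r^j(m)$ lies between $\frac12$ and $2$ for $0\le i\le2^s$. With $r=p+s$ and $m=2^sn$, we get

$$(2^{s-1}-3C_0)\,w_r^j(m)\le\mu_j(I_{pn})\le(2^{s+1}+3C_0)\,w_r^j(m).$$

Since $w^j_r(m)\asymp w^j_p(n)$, this proves (2.9). In particular $\mu_j$ charges every interval.

4. By (2.6), the derivative of the histogram of $S^{j-1}_{p,r}c$ is

$$\sum_n(S^j_{p,r}\partial_p^jc)(n)\;w_r^j(n)\,\delta_{2^{-r}n}.$$

Letting $r\to\infty$, and using Lemma 2.2 and point 2, we obtain

$$\frac{d}{d\mu_j}\,S^{j-1}_{p,\infty}c=S^j_{p,\infty}\,\partial_p^jc. \tag{2.12}$$

The case $p=0$, $c=\delta$ is the second part of (2.10).

5. Conversely, (2.10) with a periodic $\mu_j$ implies $dF_j/d\mu_j=1$. Thus $\phi_{j-1}$ determines $\mu_j$. It then determines $\phi_j-\phi_j(\cdot-1)$, and hence the compactly supported function $\phi_j$.

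If $j<\operatorname{ord}(a)$, induction shows that $S^j_p$ has symbol $a(z)(2/(1+z))^j$ and that $w_p^j=2^{-p}\mathbf 1$. So $\mu_j$ is Lebesgue measure.

6. If $a$ is orthonormal, then $S_a/\sqrt2$ is an isometry of $l^2$, and the histogram of $S_a^r\delta$ has orthonormal integer translates. The same is then true of the limit $\phi$. The basis property follows as in [1], Section 3C, or [2], Chapter 6. ∎

*Remark.* By (2.7) and (2.9), $2^p\mu_j(I_{pn})$ lies between $C^{-1}e^{-C\varepsilon p}$ and $Ce^{C\varepsilon p}$. The measures are thus comparable to Lebesgue measure on dyadic intervals of the first $1/\varepsilon$ levels. This explains why their singularity does not show up in plots.

**2.C. Generalized moments and wavelet coefficients.** Write

$$D^j=\frac{d}{d\mu_j}\cdots\frac{d}{d\mu_1},$$

and let $\Pi_j$ be the space of functions $f$ for which $D^jf$ exists and is constant. An element of $\Pi_j$ is determined by the values of $f,D^1f,\dots,D^jf$ at one point, and these can be prescribed freely. Hence $\dim\Pi_j=j+1$.

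THEOREM 2.6. *Let $a$ be an orthonormal filter sufficiently close to $b$.*

(i) *Every $\psi_{pn}$ with $p\ge0$ is orthogonal to $\Pi_k$. Every non-zero finite real linear combination of the $\psi_{pn}$ changes sign at least $k+1$ times.*

(ii) *Let $0<\sigma<\gamma$, and let $f$ be bounded and continuous. Then $D^1f,\dots,D^kf$ exist and are bounded, with $D^kf\in C^\sigma$, if and only if*

$$|\langle f,\psi_{pn}\rangle|\le C_f\,2^{-p(\sigma+1/2)}\,\mu_1(I_{pn})\cdots\mu_k(I_{pn})\qquad(p\ge0,\ n\in\mathbb Z). \tag{2.13}$$

Proof: 1. By (2.12), $D^j\sum c(l)\phi(\cdot-l)=\sum\nabla^jc(l)\,\phi_j(\cdot-l)$. If $c$ is a polynomial of exact degree $j\le k$, the right-hand side is a non-zero constant. Comparing dimensions, we see that $\Pi_k$ consists of the sums $\sum c(l)\phi(\cdot-l)$ with $c$ a polynomial of degree at most $k$. These are orthogonal to the $\psi_{pn}$ with $p\ge0$.

2. Rolle's theorem holds for each $d/d\mu_j$. A non-zero $P\in\Pi_s$ has therefore at most $s$ zeros, and $D^1P$ has at most $s-1$ zeros unless $P$ is constant. Given $s$ distinct points, choose a non-zero $P\in\Pi_s$ vanishing there. It has no other zeros. Since $D^1P$ already vanishes between consecutive points, it does not vanish at them. So $P$ changes sign at each of the points.

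Let $f\neq0$ be a finite combination of wavelets. After a dilation, only $p\ge0$ occurs. If $f$ had $s\le k$ sign changes, we could choose $P$ as above so that $fP$ has constant sign. This contradicts $\int fP=0$.

3. Suppose that $D^kf\in C^\sigma$. Let $I$ be an interval of length $C2^{-p}$ containing $I_{pn}$ and the support of $\psi_{pn}$. Choose $P\in\Pi_k$ such that $D^j(f-P)$ vanishes at the left end point of $I$ for $0\le j\le k$. Integrating $k$ times, we find

$$|f-P|\le C_f\,2^{-p\sigma}\mu_1(I)\cdots\mu_k(I)\quad\text{on }I.$$

By (2.7) and (2.9), $\mu_j(I)\asymp\mu_j(I_{pn})$. Together with point 1 this gives (2.13).

4. Conversely, assume (2.13). Put $f_{-1}=\sum_l\langle f,\phi(\cdot-l)\rangle\phi(\cdot-l)$, and $f_p=\sum_n\langle f,\psi_{pn}\rangle\psi_{pn}$ for $p\geq0$. Since $f$ is continuous and $\sum_l\phi(x-l)=1$, the series $\sum_{p\ge-1}f_p$ converges to $f$ locally uniformly. We have $f_p=S^0_{p+1,\infty}c$, with

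$$|c(l)|\le C_f\,2^{-p\sigma}\,w^1_{p+1}(l)\cdots w^k_{p+1}(l).$$

The weights are at most 1, and neighboring weights are comparable. Hence (2.12) and (2.3) give

$$\|D^jf_p\|_\infty\le C_f2^{-p\sigma}\quad(j\le k),\qquad |D^kf_p(x)-D^kf_p(y)|\le C_f2^{-p\sigma}(2^p|x-y|)^\gamma .$$

The series can thus be differentiated $k$ times, term by term. Splitting it at $2^p\approx|x-y|^{-1}$ shows that $D^kf\in C^\sigma$. ∎

## 3. Singularity of the Measures

Let $\mu_0$ be Lebesgue measure. To a binary word $u=e_1\cdots e_p$ we associate the integer $n=\sum e_s2^{p-s}$ and the interval $I_u=I_{pn}$. Concatenation of words is written as a product.

**3.A. From measures to eigenvalues.** We first establish a dichotomy that is familiar for Gibbs measures.

LEMMA 3.1. *For $0\le j\le k$ one has $\mu_j(I_{uv})\asymp\mu_j(I_u)\,\mu_j(I_v)$. If $\mu_i$ and $\mu_j$ are not mutually singular, then $\mu_i(I_v)/\mu_j(I_v)$ is bounded above and away from zero, uniformly in $v$.*

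Proof: 1. Let $j\geq1$, and let $I_u=I_{pl}$, $I_v=I_{rn}$. With $n_s=\lfloor2^{s+1-r}n\rfloor$,

$$\frac{w^j_{p+r}(2^rl+n)}{w^j_p(l)}=\prod_{s=0}^{r-1}\rho^j_{p+s}(2^{s+1}l+n_s).$$

By (2.8), $\rho^j_{p+s}=\rho^j_s\exp O(\varepsilon\theta^s)$, and $\rho^j_s$ has period $2^{s+1}$. The product is therefore comparable to $\prod_s\rho^j_s(n_s)=w^j_r(n)$. Now use (2.9).

2. If the two measures are not mutually singular, there are a Borel set $E\subset[0,1]$, charged by both, and a constant $K$ such that $K^{-1}\mu_i\le\mu_j\le K\mu_i$ on $E$. Fix $v$. By martingale convergence, there are intervals $I_u$ in which the proportion of $E$ is arbitrarily close to 1 for both measures. By point 1 we can then arrange that $E$ fills at least half of $I_u$ and half of $I_{uv}$, for both measures.

The ratio of the two measures then lies between $1/(2K)$ and $2K$ on each of these two intervals. Another application of point 1 bounds $\mu_i(I_v)/\mu_j(I_v)$ and its reciprocal by $CK^2$. ∎

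Identify $\mathbb R^L$ with the sequences $c(l)$, $-L<l\le0$. For $e=0,1$ define

$$(T_ec)(l)=(S_ac)(l+e),\qquad -L<l\le0.$$

By locality this does not depend on how $c$ is extended. These are the usual matrices of [15]. With $T_u=T_{e_p}\cdots T_{e_1}$ we have $(T_uc)(l)=(S_a^pc)(n+l)$. Let $s_0\ge s_1\ge\cdots$ denote singular values.

LEMMA 3.2. *For $0\le j\le k$, one has $s_j(T_u)\asymp\mu_1(I_u)\cdots\mu_j(I_u)$.*

Proof: Put $W=w^1_p(n)\cdots w^j_p(n)$. For any extension of $c$, (2.6) gives

$$d^i:=\partial_p^i\cdots\partial_p^1S_a^pc=S^i_{0,p}\nabla^ic.$$

The first expression shows that, for $i\le j$, the number $d^i(n)$ depends only on $T_uc$, and that $|d^i(n)|\le C|T_uc|/W$.

Let $c$ be a polynomial of degree at most $j$. For $c(l)=l^m/m!$, the second expression shows that $d^i(n)$ is $0$ if $i>m$, is $1$ if $i=m$, and is $O(1)$ if $i<m$; here we use (2.3) and locality. Inverting this triangular system, we find $|c|\le C|T_uc|/W$ on a space of dimension $j+1$. Hence $s_j\ge W/C$.

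Next, suppose that $d^0(n)=\dots=d^{j-1}(n)=0$, and extend $c$ by zero. Then $\|d^j\|\le C|c|$. Summing the relations $\nabla d^{i-1}=w_p^id^i$ over indices in $(n-L,n]$, successively for $i=j,\dots,1$, gives $|T_uc|\le CW|c|$. This holds on a subspace of codimension at most $j$, so $s_j\le CW$. ∎

Let $\lambda_0\ge\lambda_1\ge\cdots$ be the moduli of the eigenvalues of $T_u$. Yamamoto's theorem [16] states that $\lambda_j=\lim_m s_j(T_u^m)^{1/m}$. By Lemma 3.2 and (2.7), $\lambda_0=1$ and $\lambda_k>0$. Moreover,

$$\Lambda_j(u;a):=\lim_{m\to\infty}\frac1m\log\mu_j(I_{u^m})=\log\lambda_j-\log\lambda_{j-1}\qquad(1\le j\le k). \tag{3.1}$$

The same limit for $j=0$ is $\Lambda_0(u;a)=-p\log2$. By Lemma 3.1, *the measures $\mu_i$ and $\mu_j$ are mutually singular as soon as $\Lambda_i(u;a)\ne\Lambda_j(u;a)$ for one word $u$.*

For $a=b$, the matrix $T_u$ preserves the polynomials of degree at most $k$, and has the eigenvalues $1,2^{-p},\dots,2^{-kp}$ there. On the quotient its spectral radius is less than $2^{-kp}$, because $\nabla^{k+1}S_b^r=2^{-kr}(B_k')^r\nabla^{k+1}$. For fixed $u$ and $a$ near $b$, the numbers $\lambda_0,\dots,\lambda_k$ are therefore simple eigenvalues, and they depend analytically on $a$.

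**3.B. The first variation.** Let $v$ be a direction in the affine space of filters, so that $\sum v_{2n}=\sum v_{2n+1}=0$. Define

$$\Phi(t)=\int e^{-ty}\phi_b(y)\,dy,\qquad V(t)=\tfrac12\sum_nv_ne^{-nt},\qquad E(t)=\frac{V(t+i\pi)}{\Phi(2t)}.$$

Then $V(0)=E(0)=0$, and $E(t)=O(t^{j+1})$ if and only if $M_1(v)=\dots=M_j(v)=0$. Let $[t^j]$ denote the $j$-th Taylor coefficient at $t=0$. For $0\le j\le k$, put

$$\vartheta_j(x)=[t^j]\Big\{E(t)\sum_n(-1)^ne^{t(n-2x)}\phi_b^{(j)}(2x-n)\Big\}. \tag{3.2}$$

This function is in $C^\gamma$ and satisfies $\vartheta_j(x+\frac12)=-\vartheta_j(x)$. Also $\vartheta_0=0$.

LEMMA 3.3. *Let $x_u\in I_u$ have the binary expansion $uuu\cdots$. The derivative of $\log\lambda_j$ at $b$, in the direction $v$, is $\sum_{s=0}^{p-1}\vartheta_j(2^sx_u)$.*

Proof: 1. We have $\Phi(2t)=\frac12b(e^{-t})\Phi(t)$. Hence $\Phi$ vanishes to order larger than $k$ at every $2\pi im$, $m\ne0$. Comparing Fourier coefficients in $y$, we find

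$$\sum_le^{t(l-y)}\phi_b^{(j)}(y-l)=t^j\Phi(t)+O(t^{k+1}). \tag{3.3}$$

In particular, the sequence $P_x(l)=[t^j]\,e^{t(l-x)}/\Phi(t)$ satisfies $\sum_lP_x(l)\phi_b(y-l)=(y-x)^j/j!$.

For $0\le x\le1$, let $\ell_x(c)=\sum_lc(l)\phi_b^{(j)}(x-l)$. Only $-L<l\le0$ contribute, and $\ell_x(P_x)=1$. If $x$ and $2x-e$ lie in $[0,1]$, then (1.3) gives, for $a=b$,

$$T_eP_x=2^{-j}P_{2x-e},\qquad \ell_{2x-e}T_e=2^{-j}\ell_x.$$

Thus $P_{x_u}$ and $\ell_{x_u}$ are right and left eigenvectors of $T_u$ for the eigenvalue $2^{-jp}$. The derivative of this simple eigenvalue is $\ell_{x_u}(\dot T_uP_{x_u})$. Expanding $\dot T_u$ by the product rule and dividing by $2^{-jp}$, we obtain the sum, along the periodic orbit of $x_u$, of the function

$$2^j\sum_n(S_vP_x)(n)\,\phi_b^{(j)}(2x-n). \tag{3.4}$$

2. Separating even and odd indices, one finds

$$2^j(S_vP_x)(n)=[t^j]\;e^{t(n-2x)}\,\frac{V(t)+(-1)^nV(t+i\pi)}{\Phi(2t)} .$$

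By (3.3), the term $V(t)$ contributes $V(0)=0$ to (3.4). The other term contributes (3.2). ∎

The essential point is that the $\vartheta_j$ cannot cancel each other.

LEMMA 3.4. *Let $1\le j\le k$. If $\vartheta_j+\sum_{s<j}\kappa_s\vartheta_s=0$ for some constants $\kappa_s$, then $M_1(v)=\dots=M_j(v)=0$.*

Proof: 1. Let $d\ge2$ be the order of the zero of $\Phi$ at $2\pi i$, and put

$$\Psi(z)=z^d\Phi(z),\qquad K(z)=\Psi(z+2\pi i)/\Psi(z).$$

The meromorphic function $K$ is holomorphic and non-zero at $0$. Since $\Psi(2z)/\Psi(z)$ has period $2\pi i$,

$$\Psi(z+2\pi i\,2^p)=\Psi(z)\,K(2^{-p}z)\qquad(p\ge0). \tag{3.5}$$

2. We claim that $K$ is not a polynomial. The case $p=1$ of (3.5) reads $K(z)K(z+2\pi i)=K(z/2)$. For a polynomial, this forces $K=1$.

In that case $\Psi$, which is the Laplace transform of the distribution $\phi_b^{(d)}$, has period $2\pi i$. So $\phi_b^{(d)}$ is a finite combination of point masses at integers. Let $A$ and $B$ be the first and the last of these. Then $\phi_b$ is a non-zero multiple of $(y-A)^{d-1}$ on $[A,A+1]$, and of $(B-y)^{d-1}$ on $[B-1,B]$. Since $d\ge2$, we have $B-A\ge2$. But then $\phi_b$ is not orthogonal to its translate by $B-A-1$, a contradiction.

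3. Let $\Omega=\pi+2\pi\mathbb Z$. For $\omega\in\Omega$, write $z=t+i\omega$. By (3.2),

$$\int_0^1\vartheta_s(y/2)\,e^{-i\omega y}\,dy=[t^s]\,E(t)\,z^s\Phi(z).$$

With $\kappa_j=1$, the hypothesis therefore gives

$$\sum_{s\le j}\kappa_s\,[t^s]\,E(t)\,z^{s-d}\,\Psi(z)=0\qquad(\omega\in\Omega).$$

Replace $\omega$ by $\omega+2\pi2^p$, use (3.5), and divide by $(2\pi i2^p)^{j-d}$. As $p\to\infty$, the terms with $s<j$ tend to zero. Since $K(0)\ne0$, we are left with

$$[t^j]\,E(t)\Psi(z)=0\qquad(\omega\in\Omega). \tag{3.6}$$

4. Make the same substitution in (3.6). It gives $[t^j]\,E(t)\Psi(z)K(hz)=0$ for $h=2^{-p}$ and all large $p$. The left-hand side is holomorphic in $h$ near $0$, so it vanishes identically. By point 2, $K$ has infinitely many non-zero Taylor coefficients. Hence

$$[t^j]\,E(t)\Psi(z)\,z^m=0$$

for infinitely many integers $m\ge0$. If $E(t)\Psi(t+i\omega)=\sum A_st^s$, this says that

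$$\sum_{s=0}^jA_{j-s}\binom ms(i\omega)^{-s}=0 .$$

The left-hand side is a polynomial in $m$ with infinitely many roots, so $A_0=\dots=A_j=0$.

Finally, orthonormality gives $\sum_{\omega\in\Omega}|\Phi(i\omega)|^2=1$. We can thus choose $\omega$ with $\Psi(i\omega)\ne0$, and conclude that $E(t)=O(t^{j+1})$. ∎

**3.C. Mutual singularity.** We can now prove the main theorem of this section.

THEOREM 3.5. *For every filter $a$ sufficiently close to $b$, and every $j$ with $\operatorname{ord}(a)\le j\le k$, the measure $\mu_j$ is singular with respect to each of $\mu_0,\mu_1,\dots,\mu_{j-1}$.*

Proof: 1. Fix $0\le i<j\le k$, and put $G_u(a)=\Lambda_j(u;a)-\Lambda_i(u;a)$. Let $Z$ be the affine space of filters with $M_1=\dots=M_j=0$. It contains $b$. By Theorem 2.5, all the $G_u$ vanish on $Z$ near $b$.

2. Suppose that $dG_u(b)\,v=0$ for all $u$. With $\vartheta_{-1}=0$, put

$$\Theta=(\vartheta_j-\vartheta_{j-1})-(\vartheta_i-\vartheta_{i-1}),\qquad \Theta_p(x)=\sum_{s=0}^{p-1}\Theta(2^sx).$$

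By (3.1) and Lemma 3.3, $\Theta_p$ has a zero in every $I_{pn}\subset[0,1]$. Its oscillation on such an interval is bounded independently of $p$, since $\Theta\in C^\gamma$. The $\Theta_p$ are thus uniformly bounded.

On the other hand, $\Theta(x+\frac12)=-\Theta(x)$, so $\Theta$ has only odd frequencies. The functions $\Theta(2^sx)$ are therefore orthogonal in $L^2[0,1]$, and $\|\Theta_p\|_2^2=p\|\Theta\|_2^2$. Hence $\Theta=0$. By Lemma 3.4, $v$ is parallel to $Z$.

3. Choose finitely many words $u$ such that their $dG_u(b)$ span the same space as all the $dG_u(b)$. Let $G$ be the vector of the corresponding $G_u$. Near $b$ it is analytic and vanishes on $Z$. By point 2, $dG(b)$ is injective on a complement $Y$ of $Z-b$.

Write $a=a'+y$ with $a'\in Z$ and $y\in Y$. Then $G(a)=dG(b)y+o(|y|)$ as $a\to b$. Consequently $G(a)\ne0$ for all $a\notin Z$ near $b$, that is, whenever $\operatorname{ord}(a)\le j$. As noted after (3.1), $\mu_i$ and $\mu_j$ are then mutually singular. ∎

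COROLLARY 3.6. *Let $a$ be sufficiently close to $b$.*

(i) *If $j=\operatorname{ord}(a)\le k$, then $\phi^{(j-1)}$ and $\psi^{(j-1)}$ are continuous functions of bounded variation whose derivatives vanish almost everywhere.*

(ii) *The functions $\phi(F_1^{-1}(t)-l)$, $l\in\mathbb Z$, are all $C^1$. If $k\ge2$ and $\operatorname{ord}(a)\le2$, there is no homeomorphism $\chi$ between two open intervals for which the functions $\phi(\chi(t)-l)$ are all $C^2$.*

Proof: In (i), the measures $\mu_1,\dots,\mu_{j-1}$ are Lebesgue measure. So $d\phi^{(j-1)}=(D^j\phi)\,d\mu_j$, which is a singular measure. The assertion for $\psi$ follows from (1.3).

The first part of (ii) is contained in (2.10). For the second, let $f=\sum\frac12l(l+1)\phi(\cdot-l)$, so that $df/d\mu_1=F_2$. If $\chi$ existed, the strictly monotone $C^2$ function $F_1\circ\chi$ would be a $C^2$ diffeomorphism on some subinterval. On the image of this subinterval, $f\circ F_1^{-1}$ would be $C^2$, and its derivative $F_2\circ F_1^{-1}$ would be $C^1$. Then $\mu_2$ would be absolutely continuous with respect to $\mu_1$ on an interval, contradicting Theorem 3.5. ∎

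*Remark.* The first singular measure satisfies a simple equation. Let $j=\operatorname{ord}(a)\le k$. Then $S^{j-1}$ does not depend on the level, and $w_1^j(l)=\frac12(1+(-1)^l\eta)$, where $\eta\ne0$ is proportional to $M_j(a)$. By (2.12),

$$d\big[F_j(x/2)\big]=\tfrac12\big(1+\eta\,\Gamma(x)\big)\,dF_j(x),\qquad \Gamma(x)=\sum_l(-1)^l\phi_j(x-l).$$

With $\cos\pi x$ in place of $\Gamma$, this is the equation of a classical Riesz product. Riesz products suggested the estimates in the Appendix of [1]; here a measure of the same kind describes the wavelet itself.

## 4. The Number of Derivatives that Survive

One might hope that the number of surviving derivatives is governed by $\operatorname{ord}(b)$, which is usually much larger than $\alpha$. We show that it is not. In this section $b$ is as in the introduction, but we no longer assume $\alpha>1$. Lemma 2.1 did not use that assumption.

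**4.A. A converse.** We write $\hat f(\xi)=\int e^{ix\xi}f(x)\,dx$. A trigonometric polynomial $Q$ with $Q(0)=1$ defines a compactly supported distribution $\nu$ by $\hat\nu(\xi)=\prod_{s\ge1}Q(2^{-s}\xi)$. We denote its periodization by $\bar\nu=\sum_l\nu(\cdot-l)$.

LEMMA 4.1. *If $\nu$ is a finite real measure, then $\bar\nu$ is a positive measure.*

Proof: Regard $\bar\nu$ as a measure on $\mathbb R/\mathbb Z$, and let $\tau x=2x$. The Fourier coefficients $c(m)=\hat\nu(2\pi m)$ satisfy $c(2m)=c(m)$, so $\bar\nu$ is $\tau$-invariant. The image of $|\bar\nu|$ under $\tau$ dominates $|\bar\nu|$ and has the same mass. Hence $|\bar\nu|$ is invariant, and so are the positive and negative parts of $\bar\nu$. If $E$ is the negative set of a Hahn decomposition, it follows that $\bar\nu(E\cap\tau^{-p}E)=\bar\nu(E)$ for all $p$.

On the other hand, as $p\to\infty$,

$$c(m+2^pm')=\Big[\prod_{s=1}^pQ(2^{1-s}\pi m)\Big]\,\hat\nu(2^{1-p}\pi m+2\pi m')\longrightarrow c(m)\,c(m').$$

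Thus $\int f\,(g\circ\tau^p)\,d\bar\nu\to\int f\,d\bar\nu\int g\,d\bar\nu$ for trigonometric polynomials $f,g$. These bilinear forms are uniformly bounded on $L^2(|\bar\nu|)$, so the same holds for $f=g=1_E$. We obtain $\bar\nu(E)=\bar\nu(E)^2$. Since $\bar\nu(E)\le0$, it is zero. ∎

PROPOSITION 4.2. *Let $j$ be an integer with $\alpha<j<\operatorname{ord}(b)$. Let $t\mapsto a^t$ be a real analytic curve of filters with $a^0=b$, with $M_i(a^t)=0$ for $i<j$, and with $M_j(a^t)=t$. Then there are arbitrarily small real $t\ne0$ for which the $j$-th distributional derivative of $\phi_{a^t}$ is not a finite measure.*

Proof: 1. Let $U_t$ be the operator with symbol $a^t(z)(2/(1+z))^j$, so that $U_0=B_j$. Let $Q_t(\xi)$ be half this symbol at $z=e^{i\xi}$, and let $\nu_t$ be the associated distribution. Then $Q_t(\pi)=c_0t$ with $c_0\ne0$, and $\bar\nu_0=1$. Moreover, $\phi_{a^t}^{(j)}$ is the $j$-th difference, with step 1, of $\nu_t$.

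Suppose that $\phi_{a^t}^{(j)}$ is a finite measure for all small real $t\neq0$. Since $\nu_t$ has compact support, summing translates $j$ times shows that $\nu_t$ is a finite measure too. By Lemma 4.1, $\bar\nu_t\ge0$.

2. Choose $\lambda$ with $j-\alpha<\lambda<2(j-\alpha)$. By Lemma 2.1, $\|U_0^r\|<2^{r\lambda}$ for some $r$. There is therefore $t_0>0$ such that $\|U_t^p\|\le C2^{p\lambda}$ for all $p$ and all *complex* $t$ with $|t|\le t_0$. (Constants may now depend on $\lambda$ and on the curve.)

Let $\chi\ge0$ be a smooth compactly supported function of integral 1, and put $\chi_p=2^p\chi(2^p\cdot)$. For fixed $x$ and $p$, consider

$$g(t)=(\bar\nu_t*\chi_p)(x)=\sum_l(U_t^p\mathbf 1)(l)\,(\nu_t*\chi)(2^px-l).$$

The $\nu_t$ are supported in $[0,L]$. Their Fourier transforms are holomorphic in $t$ and of uniform polynomial growth. Hence $g$ is holomorphic, and $|g|\le C2^{p\lambda}$ on the disc, uniformly in $x$.

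3. We now use the argument behind Glaeser's inequality for non-negative functions. For real $t$ in a fixed neighborhood of $0$, point 1 and Cauchy's estimates give

$$0\le g(t)\le1+tg'(0)+C2^{p\lambda}t^2 .$$

Taking for $t$ a small fixed multiple of $\pm2^{-p\lambda/2}$, we find $|g'(0)|\le C2^{p\lambda/2}$. In other words, the periodic distribution $H=\partial_t\bar\nu_t|_{t=0}$ satisfies

$$\|H*\chi_p\|_\infty\le C2^{p\lambda/2}.$$

Since $\hat\chi$ does not vanish near $0$, the Littlewood–Paley blocks of $H$ obey the same bound. Thus $H$ belongs to the Hölder–Zygmund space $\mathcal C^{-\lambda/2}=B^{-\lambda/2}_{\infty,\infty}$.

4. Because $(U_t\mathbf 1)(l)=1+(-1)^lc_0t$, we have

$$\bar\nu_t(x/2)=\bar\nu_t(x)+c_0t\sum_l(-1)^l\nu_t(x-l).$$

Put $f=\sum_l(-1)^l\phi_b(\cdot-l)$. Differentiating at $t=0$ gives

$$H(x/2)-H(x)=2^{-j}c_0\,f^{(j)}(x).$$

The periodic function $f$ is therefore in $\mathcal C^\beta$, where $\beta=j-\lambda/2>\alpha$.

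5. Let $X$ be the space of bounded complex sequences $c$ with $\sum c(l)\phi_b(\cdot-l)\in\mathcal C^\beta$. It is invariant under shifts and under $S_b$, and by point 4 it contains $e^{i\pi l}$.

The operator $S_b$ maps $e^{i\omega l}$ to a combination of $e^{i\omega l/2}$ and $e^{i(\omega/2+\pi)l}$, which is non-zero by (1.2). By shift invariance, if $e^{i\omega l}\in X$, then one of these two sequences is in $X$. So $X$ contains, for every $p$, an exponential whose frequency is an odd multiple of $2^{-p}\pi$.

These exponentials are distinct. By Vandermonde's determinant, some $c\in X$ agrees with $\delta$ for $|l|\le L+1$. Then $\phi_b$ agrees with a $\mathcal C^\beta$ function on a neighborhood of $[0,L]$. This contradicts $\beta>\alpha$. ∎

**4.B. The Daubechies filters.** Let $b$ now be the minimal phase filter of [1] with $\operatorname{ord}(b)=N\ge2$, and let $L=2N-1$. We write $\alpha_N$ for its Hölder exponent. It remains to check that the moments can be varied freely without giving up orthonormality or increasing the length.

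LEMMA 4.3. *Near $b$, the orthonormal filters form an analytic manifold on which $M_1,\dots,M_{N-1}$ are coordinates.*

Proof: Consider the map of $\mathbb R^{2N}$ into itself whose components are $\sum_na_na_{n+2l}$ and $M_l(a)$, $0\le l<N$. Let $v$ be in the kernel of its differential at $b$. Then $v(z)=(1+z)^Nr(z)$ with $\deg r<N$, and the Laurent polynomial

$$J(z)=v(z)b(1/z)+v(1/z)b(z)$$

is odd. It has a zero of order at least $2N$ at $-1$, and hence also at $1$. Since $z^{2N-1}J(z)$ is a polynomial of degree at most $4N-2$, we have $J=0$.

Write $b(z)=(1+z)^NQ(z)$. Then $r(z)Q(1/z)=-r(1/z)Q(z)$. The $N-1$ zeros of $Q$ are non-zero and lie strictly on one side of the unit circle. Hence $Q$ divides $r$, so $r$ is a constant multiple of $Q$, and the equation forces $r=0$.

The inverse function theorem now applies. Near $b$, the conditions (1.2) and $M_0=0$ imply (1.1), and the lemma follows. ∎

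The coordinate axes of this manifold provide the curves needed in Proposition 4.2. Combining that proposition with Theorem 2.5 and Corollary 3.6, we have proved the following.

THEOREM 4.4. *Let $1\le j<N$. The orthonormal filters of length $2N$ with exactly $j$ vanishing moments accumulate at the Daubechies filter $b$.*

(i) *If $j<\alpha_N$, then every such filter sufficiently close to $b$ generates an orthonormal wavelet basis for which $\phi^{(j-1)}$ and $\psi^{(j-1)}$ are continuous, of bounded variation, and have derivative zero almost everywhere.*

(ii) *If $j>\alpha_N$, then there are such filters arbitrarily close to $b$ for which $\phi^{(j-1)}$ is not a function of bounded variation.*

*Remarks.* 1. One has $\alpha_2=.550\ldots$ and $\alpha_3=1.087\ldots$ (see [15]). The four-tap family in Example 3.2 of [1] thus falls under (ii). For six taps, (i) applies. In the two-dimensional family of orthonormal six-tap filters, the devil's staircases fill a whole neighborhood of the Daubechies filter, except for the curve $M_1=0$.

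2. It is known that $\alpha_N/N\to1-\log3/\log4=.2075\ldots$ (see [17]). For every $k\geq1$ there is therefore a non-empty relatively open set of orthonormal filters, of length $O(k)$, to which Theorems 2.5, 2.6 and 3.5 apply with $\operatorname{ord}(a)=1$. Their wavelets have a single vanishing moment, and their derivative vanishes almost everywhere. Nevertheless, they have $k$ continuous derivatives with respect to $k$ mutually singular measures, and $k$ grows linearly with the support width, as it does in [1].
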